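# Firm-by-firm identification of output elasticities using subjective expectations data

Claude

*Autonomous unpublished manuscript*

## Abstract

Production functions are usually identified by comparing firms that are assumed to share a technology and a productivity process. We show that the comparison can be dispensed with. Business surveys now ask managers for probability distributions over next year's output and inputs, one variable at a time. We prove that the two marginal distributions of a single firm identify that firm's own output elasticity. The main requirement is that the input carries a thin-tailed, non-normal shock, such as an optimization error or a cost shock, that is independent of productivity and of the rest of the input decision. The shock is unobserved and its distribution is unknown. Productivity may follow any process, beliefs about it may be biased in any way, and the rest of the input may depend on it in any way. Identification holds outside a null set of coincidences. We extend the result to several inputs, bound the errors caused by coarse answers and by non-Cobb-Douglas technology, and give conditions under which the five scenarios of current surveys suffice in a cross section.

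## 1 Introduction

Measures of productivity, markups and misallocation are all built on output elasticities. Estimating these is difficult because firms choose inputs knowing something about productivity that the econometrician does not (Marschak and Andrews, 1944). The difficulty is greater when technologies differ across firms (Mairesse and Griliches, 1990). An unusual revenue share may then reflect either a distortion or an unusual elasticity, and an industry-wide estimate cannot say which.

The standard solutions restrict behavior or dynamics. Olley and Pakes (1996), Levinsohn and Petrin (2003) and Ackerberg, Caves and Frazer (2015) (ACF) invert an input demand function and assume Markov productivity. Blundell and Bond (2000) assume linear dynamics. Gandhi, Navarro and Rivers (2020) use a first-order condition, as do leading methods that let elasticities vary across firms (Doraszelski and Jaumandreu, 2018; Demirer, 2022; Li and Sasaki, 2024). Recent work removes invertibility (Doraszelski and Li, 2025) or the Markov property (Utamaru, 2026), but retains a technology common to many firms.

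Norris Keiller, de Paula and Van Reenen (2024) (NPR) open a different route. They use a firm's expected output and inputs as a proxy for its productivity, which frees them from assumptions on input demand and from panel data. They still need a common technology, scalar Markov productivity, and productivity forecasts that are the same monotone function of current productivity at every firm. The last requirement is a serious one, since managers over-extrapolate (Barrero, 2022). NPR's remedies need a panel of expectations unless the bias acts like classical measurement error, and they leave bias tied to persistent productivity unresolved.

The surveys that NPR catalogue elicit whole distributions, whereas their Cobb-Douglas estimator uses only the means. Our contribution is to show that **the shapes of one firm's two marginal distributions identify its own elasticity**. No other firm, no other date and no realized outcome is needed. We use no first-order condition, no law of motion for productivity and no assumption that productivity forecasts are correct.

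The source of identification is the kind of optimization error that defeats proxy methods. Suppose a manager anticipates some risk to employment that is unrelated to her other risks. It enters her employment distribution at full scale, and her output distribution scaled by the labor elasticity. It would be an ideal instrument, except that we observe neither the shock nor the joint distribution of output and employment. However, a thin-tailed, non-normal shock puts zeros in the complex moment generating function of any sum to which it is added independently. The same pattern of zeros therefore appears in both answers, and the ratio of the two scales is the elasticity.

Theorem 1 gives the elasticity in closed form, provided that no other zeros line up by accident. Theorem 2 shows that such accidents form a null set. Theorem 3 gives bounds from finitely many scenarios and the rate at which they shrink. Theorem 4 covers several inputs that respond to one another's shocks. Corollary 3 covers smooth technologies with any number of non-neutral productivity shocks, up to an error proportional to the size of the uncertainty. Theorem 5 identifies almost every firm's elasticity from nine moments of each marginal, which five scenarios can encode, under restrictions across firms.

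The results have a price. They rely on an independence assumption and on distributional detail, which a five-scenario answer may convey poorly. They also say nothing about an input that is known for certain at the survey date, as next year's capital usually is. Our analysis is theoretical, and we report no simulations or estimates.

The paper also contributes to the literature on identification through non-normality. That literature goes back to Reiersøl (1950) and includes independent component analysis (Comon, 1994), latent instruments (Ebbes et al., 2005) and triangular systems without instruments (Lewbel, Schennach and Zhang, 2024). All of this work uses joint distributions.

The closest results based on marginals are those of Drion (1951) and Nghiem, Byrd and Potgieter (2020), who recover an errors-in-variables slope under symmetry restrictions on the errors. D'Haultfœuille, Gaillac and Maurel (2025) obtain sharp bounds for an exogenous regressor, and Balabdaoui, Slawski and Steffani (2025) study unlinked regression with independent errors. Sturma et al. (2023) match independent components across unpaired multivariate datasets by their distributions. We borrow the device of separating convolution factors by their complex zeros from blind deconvolution (Lane and Bates, 1987; Gassiat, Le Corff and Lehéricy, 2022). To our knowledge, no earlier result point identifies a slope from two univariate marginals when both the error distribution and the form of endogeneity are unknown.

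Section 2 presents the model and the results, and Section 3 concludes. The Appendices contain the proofs for the estimator (A) and for symmetric beliefs (B).

## 2 Identifying Output Elasticities Using One Firm's Expectations

Consider a single firm at a single survey date. Every probability below is the manager's own. Let $y$ and $l$ be next period's log output and log labor, where labor stands for any input. The technology is

$$
y=\beta l+u,\qquad u=\beta_0+\beta_k k+\omega+\epsilon. \tag{1}
$$

The term $u$ collects log capital $k$, productivity $\omega$ and an unanticipated shock $\epsilon$. All coefficients may be specific to the firm and the date. Like NPR, we assume that the manager knows $\beta$. Otherwise our results identify the elasticity that she perceives.

The survey reveals the distribution $F$ of $l$ and the distribution $G$ of $y$, but not their joint distribution. We know that $\beta$ lies in a set $B\subset(0,\infty)$, the leading case being $B=(0,1)$. A *structure* is an elasticity together with a joint distribution of the unobservables. The elasticity is *identified* under a set of assumptions if it is the same in any two structures that satisfy them and generate the same $(F,G)$.

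Without a further restriction, any $b\in B$ can be rationalized by defining $u=y-bl$. Ours is the following.

**Assumption 1 (Input risk).** *We have $l=l^*+w$, where $w$ is nondegenerate and independent of $(l^*,u)$.*

This is the form of optimization error in the simulations of ACF and NPR, with $l^*$ the planned input. An independent shock to the log wage of a price-taking firm has the same form. Writing $y^*=\beta l^*+u$, we have

$$
l=l^*+w,\qquad y=y^*+\beta w. \tag{2}
$$

We call $(l^*,y^*)$ the *remainder*. Its joint distribution is unrestricted. The plan may be any function of any number of shocks, and beliefs about those shocks need not be correct.

**Assumption 2 (Tails).** *$\mathbb E[e^{tl}]$ and $\mathbb E[e^{ty}]$ are finite for all real $t$. The shock $w$ is not normal, and $\mathbb E[\exp(|w|^{1+\eta})]<\infty$ for some $\eta>0$.*

Given Assumption 1, this holds automatically when beliefs have a lowest and a highest scenario, that is, when $F$ and $G$ have bounded support.

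### 2.1 Identification

Write $M_X(z)=\mathbb E[e^{zX}]$ for complex $z$. The functions $M_l$ and $M_y$ are observed.

An example conveys the argument. Suppose the manager believes that with probability $p$ a hiring round will fail and reduce log employment by $\Delta$. Then $M_w(z)=1-p+pe^{-\Delta z}$, which vanishes at

$$
z_j=\frac{1}{\Delta}\left[\log\frac{p}{1-p}+(2j+1)\pi i\right],\qquad j\in\mathbb Z.
$$

Let $(l^*,u)$ be normal, with any means and any correlation. Normal moment generating functions never vanish. The zeros of $M_l$ are therefore the $z_j$, and those of $M_y$ are the $z_j/\beta$. Comparing the two sets reveals $\beta$, however optimistic the manager is and however strongly her plan responds to productivity.

In general, we must show that $w$ has zeros and that they can be told apart from those of the remainder.

**Lemma 1.** *Under Assumptions 1 and 2, the functions*

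$$
M_l(z)=M_{l^*}(z)M_w(z),\qquad M_y(z)=M_{y^*}(z)M_w(\beta z) \tag{3}
$$

*and all their factors are entire, and $M_w$ has at least one zero.*

*Proof.* For real $z$, equation (3) follows from independence and Tonelli's theorem. Each factor is thus finite on the real line, hence entire, and (3) extends to $\mathbb C$.

Since $|z||w|\le |w|^{1+\eta}+|z|^{1+1/\eta}$, the function $M_w$ has finite order. By Hadamard's factorization theorem, an entire function of finite order without zeros is the exponential of a polynomial. By the theorem of Marcinkiewicz (1939), a distribution whose characteristic function has this form is normal or degenerate. Both cases are excluded. ∎

An entire moment generating function has no real zeros and has finitely many zeros in any disc. We call a pair $(z,\zeta)$ a *match* if

$$
M_l(z)=0,\qquad M_y(\zeta)=0,\qquad z/\zeta\in B.
$$

The number $z/\zeta$ is the *ratio* of the match, and $\mathcal R$ denotes the set of all ratios. These objects depend only on $F$, $G$ and $B$. Because $B$ is real, the two points of a match lie on the same line through the origin. A match is *accidental* if $M_{l^*}(z)=0$ or $M_{y^*}(\zeta)=0$.

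**Assumption 3 (No coincidence).** *No match is accidental.*

**Theorem 1.** *Suppose Assumptions 1 and 2 hold.*

*(i) The elasticity belongs to the countable set $\mathcal R$.*

*(ii) Under Assumption 3, the elasticity is identified and*

$$
\beta=\frac{\min\{|z|:(z,\zeta)\text{ is a match}\}}{\min\{|\zeta|:(z,\zeta)\text{ is a match}\}}. \tag{4}
$$

*(iii) If, in addition, no line through the origin contains two distinct zeros of $M_w$, then $\mathcal R=\{\beta\}$. Every structure that satisfies Assumptions 1 and 2 and generates $(F,G)$ then has elasticity $\beta$, whether or not it satisfies Assumption 3.*

*Proof.* Let $Z$ be the zero set of $M_w$, which is nonempty by Lemma 1. By (3), $(z,z/\beta)$ is a match for every $z\in Z$. There are countably many matches, so (i) holds.

Under Assumption 3, equation (3) implies that every match satisfies $z\in Z$ and $\beta\zeta\in Z$. The first coordinates of the matches therefore make up exactly $Z$, and the second coordinates exactly $Z/\beta$. The smallest modulus in $Z$ is attained and positive, which gives (4).

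In (iii), $z$ and $\beta\zeta$ are elements of $Z$ on a common line, so they are equal. The last claim follows by applying (i) to the other structure. ∎

Some condition like Assumption 3 is needed. Let $B=(0,1)$, and let $w$ and $e$ be independent and identically distributed. Take $l=w+ce$ and $y=\beta w+ce$, with $c>\beta$ and $c\ne1$. Then $y$ has the same distribution as $(\beta/c)(ce)+cw$, so the elasticity $\beta/c$ also fits, with $ce$ as the input risk. The failure arises because two unrelated shocks have exactly the same shape.

Such coincidences are negligible. To make this precise, define the *tilt* of a distribution $P$ by $\theta\in\mathbb R$ as the distribution proportional to $e^{\theta x}P(dx)$. Tilting makes beliefs more or less optimistic. It preserves supports and Assumption 2.

Say that random variables are *in general position* if each line through the origin contains zeros of at most one of their moment generating functions, and at most one zero of that function. Multiplicities are ignored.

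**Lemma 2.** *Let $X_1,\dots,X_n$ have entire moment generating functions, and let $\mathcal L$ be a countable family of lines through the origin. For Lebesgue-almost every $\theta\in\mathbb R^n$, the variables tilted by $\theta_1,\dots,\theta_n$ are in general position and have no zero on any line of $\mathcal L$.*

*Proof.* Tilting replaces $M(z)$ by $M(z+\theta)/M(\theta)$, so it moves each zero $z$ to $z-\theta$. Since $z$ is not real, $z-\theta$ lies on a given line through the origin for at most one $\theta$. This handles a given line of $\mathcal L$. It also handles a given pair of zeros of two different variables, by fixing one tilt and varying the other.

Two distinct zeros $z,z'$ of the same variable move onto a common line only if

$$
0=\operatorname{Im}\big[(z-\theta)\overline{(z'-\theta)}\big]=\operatorname{Im}(z\bar z')-\theta(\operatorname{Im}z-\operatorname{Im}z').
$$

If the imaginary parts differ, this has one solution. If both equal $h\neq0$, the right side is $h(\operatorname{Re}z'-\operatorname{Re}z)\neq0$. The exceptional set is thus a countable union of null sets. ∎

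We also want to cover models in which productivity moves planned labor and output in exact proportion, so that its zeros line up systematically. We therefore allow the remainder to take the form

$$
(l^*,y^*)=(l^\circ,y^\circ)+\sum_{s=1}^S(1,\alpha_s)\,e_s, \tag{5}
$$

where $(l^\circ,y^\circ),e_1,\dots,e_S$ are independent. With $S=0$ this is no restriction at all.

If planned labor responds to a productivity shock with coefficient $\gamma>0$, then $\alpha_s=\beta+1/\gamma$. A frictionless price taker has $\gamma=1/(1-\beta)$ and so $\alpha_s=1$, which is the spurious labor coefficient noted by ACF. Any weaker response gives $\alpha_s>1$. In both cases $\alpha_s\notin(0,1)$.

**Theorem 2.** *Take any structure satisfying Assumptions 1 and 2, and any representation (5) with $\alpha_s\notin B$ for every $s$. Tilt the marginal distributions of $l^\circ,y^\circ,e_1,\dots,e_S$, keeping the copula of $(l^\circ,y^\circ)$ fixed. Then Assumption 3 holds for almost every vector of tilts. If $w$ is tilted as well, then $\mathcal R=\{\beta\}$ for almost every vector of tilts.*

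*Proof.* Apply Lemma 2, with $\mathcal L$ the lines through the zeros of $M_w$. Let $(z,\zeta)$ be a match on the line $L$. By (3) and (5), $z$ is a zero belonging to $w$, to $l^\circ$ or to some $e_s$. Likewise, $\beta\zeta$ is a zero belonging to $w$, or $\zeta$ to $y^\circ$, or $\alpha_s\zeta$ to some $e_s$.

All these points lie on $L$, which carries the zeros of only one variable. That variable must appear in both lists, so it is $w$ or some $e_s$. In the second case $L$ carries a single zero, so $z=\alpha_s\zeta$. This contradicts $\alpha_s\notin B$. Hence the variable is $w$, and neither $M_{l^*}$ nor $M_{y^*}$ vanishes on $L$.

For the last claim, include $w$ among the variables in Lemma 2 and use Theorem 1(iii). ∎

The first claim holds for every admissible $w$, including uniform and two-point errors. Lemma 2 also shows that almost every tilt of $F$ and $G$ themselves leaves no match. A single firm's distributions can therefore refute the model.

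For a familiar class of remainders there is no exceptional set at all.

**Corollary 1.** *Under Assumptions 1 and 2, equation (4) holds whenever $l^*$ and $y^*$ are infinitely divisible. This includes log-linear responses to normal or jump-diffusion shocks.*

*Proof.* An entire, infinitely divisible moment generating function is the $n$th power of an entire function for every $n$. The multiplicity of a zero would be divisible by every $n$, so there are no zeros. Assumption 3 follows. ∎

The normal distribution is a true exception, although Assumption 2 can be traded for restrictions on the remainder.

**Proposition 1.** *Suppose Assumption 1 holds.*

*(i) If $w$ is normal and the remainder is unrestricted, every $b\in B$ is consistent with $(F,G)$.*

*(ii) If the remainder is bounded and $F$ is not, $\beta$ is the limit of $G^{-1}(p)/F^{-1}(p)$ in any unbounded tail of $F$.*

*(iii) If the characteristic function of $w$ has a real zero and those of $l^*$ and $y^*$ have none, $\beta$ is the first positive zero of the characteristic function of $F$ divided by that of $G$.*

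*Proof.* For (i), choose $v>0$ below both $\operatorname{Var}(w)$ and $\beta^2\operatorname{Var}(w)/b^2$. Then $F$ has a normal convolution factor with variance $v$, and $G$ has one with variance $b^2v$. Take the former as the new input risk, and let the complementary factors form the new remainder.

For (ii), the quantiles of $l$ and $y$ are within a constant of those of $w$ and $\beta w$. Part (iii) follows from (3) on the imaginary axis, where no moments are needed. ∎

With a generic bounded remainder, Theorem 2 and part (ii) together cover every nondegenerate $w$, including normal errors.

### 2.2 Estimation

Surveys deliver approximations $\hat F$ and $\hat G$ with finitely many scenarios. In this subsection $B=[b_0,b_1]$, and the true and reported distributions all lie in $[-1,1]$. For bounded beliefs this is a normalization, since we may shift each variable and divide both by the same constant.

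We also take as given a bound $\operatorname{Var}(w)\ge v>0$. Some such bound is unavoidable, because any pair of marginals is arbitrarily close to one generated by a tiny shock with any elasticity.

Let $\rho=4/v$ and $\bar\rho=\rho/\min(1,b_0)$. For distributions $H$ and $H'$ on $[-1,1]$, define

$$
N_H(z)=\frac{|M_H(z)|}{|z|e^{|z|}},\qquad d(H,H')=\sup_{0<|z|\le\bar\rho}\frac{|M_H(z)-M_{H'}(z)|}{|z|e^{|z|}}.
$$

The estimator has three steps.

1. For each $b\in B$, compute $\hat Q(b)=\min_{0<|z|\le\rho}\max\{N_{\hat F}(z),\,N_{\hat G}(z/b)\}$.
2. Let $\hat\beta$ be a minimizer of $\hat Q$ over $B$.
3. Given a bound $\delta$ on the reporting error, form $\hat B(\delta)=\{b\in B:\hat Q(b)\le\delta\}$.

**Theorem 3.** *Suppose Assumption 1 holds, $\operatorname{Var}(w)\ge v$, and $d(\hat F,F)$ and $d(\hat G,G)$ are at most $\delta$.*

*(i) The set $\hat B(\delta)$ contains $\beta$ and $\hat\beta$.*

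*(ii) Let $m$ be the largest multiplicity of a zero of $M_l$ or $M_y$ in $|z|\le\bar\rho$. There are a finite set $\mathcal R_0\subset\mathcal R$ and a constant $C$, depending only on $(F,G,v,B)$, such that every point of $\hat B(\delta)$ is within $C\delta^{1/m}$ of $\mathcal R_0$.*

*In particular, if $\mathcal R=\{\beta\}$ and these zeros are simple, then $|\hat\beta-\beta|\le C\delta$.*

The proof is in Appendix A. Part (i) does not use Assumption 3, so coincidences can widen the set but cannot invalidate it.

Integration by parts shows that $d$ is at most the Wasserstein distance $W_1(H,H')=\int|H(x)-H'(x)|\,dx$, where $H$ and $H'$ also denote distribution functions. A manager who splits her distribution into $K$ equally likely cells and reports a scenario from each therefore has $\delta\le2/K$. If her scenarios instead reproduce the first $2K-1$ moments, as Gaussian quadrature does, a Taylor expansion gives $\delta\le2\bar\rho^{\,2K-1}/(2K)!$. With $K=5$ the resulting set may well be uninformative. Pooling then offers an alternative.

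**Corollary 2.** *Take $n$ independent and identically distributed respondents who satisfy Assumption 1 with the same $\beta$ and the same distribution of $w$, but arbitrary remainders. Suppose each reported distribution is unbiased for the respondent's own, as when scenarios are random draws from it. Apply the estimator to the average reports, with*

$$
\delta=\frac{1+\sqrt{2\log(2/p)}}{\sqrt n}.
$$

*Then $\hat B(\delta)$ contains $\beta$ with probability at least $1-p$. If the population averages of $F$ and $G$ have $\mathcal R=\{\beta\}$ and simple zeros, then $\hat\beta-\beta=O_p(n^{-1/2})$.*

*Proof.* The population averages satisfy (2), with the remainder replaced by its mixture across respondents. At each point, an average reported distribution function has standard deviation at most $1/(2\sqrt n)$. Its expected $W_1$ error is thus at most $n^{-1/2}$.

Changing one report changes this error by at most $2/n$. By the bounded differences inequality (McDiarmid, 1989), the error exceeds its mean by $t$ with probability at most $e^{-nt^2/2}$. Apply this to both marginals and use Theorem 3. ∎

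### 2.3 Comparison with Other Methods

Three features separate this approach from existing ones.

First, it does not use the level of beliefs. Shifting a marginal by a constant $c$ multiplies its moment generating function by $e^{cz}$ and leaves its zeros in place. Optimism, over-extrapolation and private news may therefore be correlated with anything. Convolving a marginal with reporting noise of any size adds zeros but removes none, so such noise is simply part of the remainder.

Second, the elasticity belongs to one firm at one date. Dividing it by the input's revenue share gives the wedge that De Loecker and Warzynski (2012) interpret as a markup when output is measured physically. That wedge can now be separated from technology without assuming that any two firms are alike.

Third, the information lies in the part of the answers that NPR smooth away. They fit lognormal distributions to the scenarios, and in logs these have no zeros. The two methods are complements, since NPR's moments also deliver the elasticity of predetermined capital.

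### 2.4 Accommodating Several Inputs and General Technologies

A shock to one input's price generally moves the other inputs too, which violates Assumption 1 if they are left in $u$. Let $y=\sum_{j=1}^J\beta_jx_j+u$ and write $V=(V_0,\dots,V_J)=(y,x_1,\dots,x_J)$. Suppose that

$$
V=V^\circ+\sum_{s=1}^S a_se_s, \tag{6}
$$

where $V^\circ,e_1,\dots,e_S$ are independent and each $a_s\in\mathbb R^{J+1}$ has at least two nonzero entries. The number $S$ is unknown, and the coordinates of $V^\circ$ may be arbitrarily dependent. All moment generating functions are entire, and each $e_s$ is nondegenerate and meets the conditions on $w$ in Assumption 2.

**Theorem 4.** *Suppose $e_1,\dots,e_S,V_0^\circ,\dots,V_J^\circ$ are in general position, as they are for almost every tilt. Then the $J+1$ marginal distributions identify the set of directions $\{\mathbb Ra_1,\dots,\mathbb Ra_S\}$.*

*Suppose also that every shock with $|a_{s0}|<\max_{j\ge1}|a_{sj}|$ satisfies $a_{s0}=\sum_j\beta_ja_{sj}$, and that the input loadings of these shocks span $\mathbb R^J$. Then $(\beta_1,\dots,\beta_J)$ is identified.*

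*Proof.* We have $M_{V_j}(z)=M_{V_j^\circ}(z)\prod_sM_{e_s}(a_{sj}z)$. Fix a line $L$ through the origin. By general position, there are three cases.

- If $L$ carries no zero of any of the variables, no marginal vanishes on it.
- If $L$ carries a zero belonging to $V_j^\circ$, only marginal $j$ vanishes on it.
- If $L$ carries a zero $z_0$ belonging to $e_s$, marginal $j$ has the single zero $z_0/a_{sj}$ on $L$ when $a_{sj}\ne0$, and none otherwise.

The third case is thus recognized by at least two marginals vanishing on $L$. The reciprocals of their zeros, with entry $0$ for a marginal that does not vanish, form the vector $a_s/z_0$. This determines $\mathbb Ra_s$. Every $e_s$ has a zero by the argument of Lemma 1, so every direction is found.

The inequality in the second claim depends only on the direction. The directions that satisfy it give a linear system of rank $J$ in the elasticities. ∎

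The inequality selects shocks that move some input by more than they move output. Consider a price taker with positive elasticities summing to $\nu<1$. A productivity shock moves output and all inputs equally, so it is not selected. A unit fall in the log price of input $j$ raises output and the other inputs by $c_j=\beta_j/(1-\nu)$, and input $j$ by $1+c_j$, so it is selected. With one such shock per input, the loading matrix is $I+\mathbf 1c^\top$, which is nonsingular.

Additivity in (1) and (2) is needed only to first order. Let

$$
l=h(\sigma w,\sigma s),\qquad y=f(l,\sigma s).
$$

Here $w$ is a bounded, nondegenerate shock, independent of the bounded vector $s$, and $\sigma$ scales uncertainty. The vector $s$ may contain any number of factor-augmenting shocks. The input rule $h$ and the technology $f$ are twice continuously differentiable, with $h_w\ne0$ and local elasticity $\beta=f_l\in B$, all derivatives being evaluated at $\sigma=0$. The linearization

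$$
l^0=h_ww+h_s^\top s,\qquad y^0=\beta l^0+f_s^\top s
$$

satisfies Assumption 1.

To standardize a pair of distributions, center each at its mean and divide both by a fixed multiple of the input's standard deviation. Choose the multiple so that the standardized $l^0$ and $y^0$ lie in $[-1/2,1/2]$, and let $v$ be a lower bound on the variance of their input risk.

**Corollary 3.** *Suppose the linearization has $\mathcal R=\{\beta\}$ and simple zeros. Applied to standardized reports with $K$ equally likely cells, the estimator satisfies $|\hat\beta-\beta|=O(\sigma+1/K)$ as $\sigma\to0$ and $K\to\infty$.*

*Proof.* By Taylor's theorem, the deviations of $l$ and $y$ from their values at $\sigma=0$, divided by $\sigma$, differ uniformly from $l^0$ and $y^0$ by $O(\sigma)$. Reporting adds $O(1/K)$ in $W_1$. Means and standard deviations change by the same order. The standardized reports therefore eventually lie in $[-1,1]$ and are within $O(\sigma+1/K)$ of the standardized linearization. Apply Theorem 3. ∎

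### 2.5 Accommodating Symmetric Beliefs and Five-Scenario Surveys

NPR report little skewness in their data. Tilting destroys exact symmetry, so Theorem 2 does not speak to that case. Moreover, symmetric variables often have zeros on the imaginary axis, where they line up by accident. Such accidents do no harm if there are not too many of them.

**Assumption 3′.** *The shock $w$ is bounded, and for each $b\in B$ only finitely many matches with ratio $b$ are accidental.*

**Proposition 2.** *(i) The elasticity is identified under Assumptions 1, 2 and 3′.*

*(ii) Suppose Assumptions 1 and 2 hold, $w$ is bounded, and $l^*$ and $y^*$ have symmetric densities. Mix these densities with point masses at their centers, with weights $\theta_1,\theta_2\in(0,1)$. Then Assumption 3′ holds for all but countably many $\theta_1$ and, given $\theta_1$, all but countably many $\theta_2$.*

The proof is in Appendix B.

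Finally, suppose the survey reveals only the first $R$ moments of each marginal. Five scenarios with free values and probabilities can encode $R=9$. Each firm's elasticity can still be identified exactly in a cross section, provided input risks are more varied than remainders. This result needs neither Assumption 2 nor Assumption 3. Let $\kappa(X)$ be the vector of cumulants of $X$ of orders $2,\dots,R$.

**Theorem 5.** *Consider a population of firms that satisfy Assumption 1, each with its own $\beta$ and its own distribution of $w$, and with finite $R$th moments. Suppose that:*

*(a) $(\kappa(l^*),\kappa(y^*))=\Gamma(\beta,\tau)$, where $\tau\in\mathbb R^q$ is an unobserved firm type, $q\le R-3$, and $\Gamma$ is an unknown continuously differentiable function on $(0,\infty)\times\mathbb R^q$;*

*(b) across firms, $\kappa(w)$ has a density on $\mathbb R^{R-1}$ conditional on $(\beta,\tau)$.*

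*Then the cross-sectional distribution of $(\kappa(l),\kappa(y))$ identifies the elasticity of almost every firm as a function of its own answers.*

*Proof.* For a candidate $\tilde\Gamma=(\tilde\Gamma^l,\tilde\Gamma^y)$, let $T(\tilde\Gamma)$ be the set of $b>0$ such that, for some $\tilde\tau$,

$$
\kappa_r(y)-b^r\kappa_r(l)=\tilde\Gamma^y_r(b,\tilde\tau)-b^r\tilde\Gamma^l_r(b,\tilde\tau),\qquad r=2,\dots,R.
$$

This set depends on the firm only through its answers. Cumulants add over independent variables, so the left side equals

$$
\Gamma_r^y(\beta,\tau)-b^r\Gamma_r^l(\beta,\tau)+(\beta^r-b^r)\kappa_r(w).
$$

Hence $\beta\in T(\Gamma)$.

If some $b\ne\beta$ belongs to $T(\tilde\Gamma)$, we can solve for every $\kappa_r(w)$. Given $(\beta,\tau)$, this places $\kappa(w)$ in the image of an open subset of $\mathbb R^{q+1}$ under a continuously differentiable map. That image is a null set, because $q+1<R-1$. By (b), for each fixed $\tilde\Gamma$ we have $T(\tilde\Gamma)\subset\{\beta\}=T(\Gamma)$ almost surely.

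A rival model with function $\tilde\Gamma$ must assign each firm an elasticity in $T(\tilde\Gamma)$. If it generates the same distribution of answers, that elasticity is almost surely the single element of $T(\Gamma)$. ∎

With $R=9$, the type may have six dimensions. For example, the remainder may load freely, firm by firm, on three shocks with an unknown common joint distribution. Means never enter, so bias in the level of beliefs remains unrestricted.

## 3 Conclusion

A manager who states her uncertainty about output and about an input has, under the conditions given here, also stated the elasticity that connects them. It can be recovered without comparing her firm with any other, and without assuming that her forecasts are right or her choices optimal.

For survey design, the results suggest that finer marginal distributions can substitute both for panel data and for questions about joint distributions. Two questions remain open. One is how much of the necessary detail managers report in practice. The other is whether further restrictions can make the approximation for nonlinear technologies exact.

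# Appendices

## A Convergence of the Estimator

We first locate a zero, using the classical Borel-Carathéodory argument.

**Lemma 3.** *If $|w|\le1$ and $\operatorname{Var}(w)\ge v$, then $M_w$ has a zero in $|z|\le\rho=4/v$.*

*Proof.* Suppose not. Then $\Lambda=\log M_w$ is analytic in a neighborhood of the closed disc. It has real Taylor coefficients, with $\Lambda(0)=0$ and $\Lambda''(0)=\operatorname{Var}(w)$, and it satisfies $\operatorname{Re}\Lambda(z)\le|\operatorname{Re}z|$. Integrating the Taylor series term by term gives

$$
\frac{\pi\rho^2}{2}\operatorname{Var}(w)=\int_0^{2\pi}\operatorname{Re}\Lambda(\rho e^{i\phi})\,(1+\cos2\phi)\,d\phi<2\pi\rho.
$$

Hence $\operatorname{Var}(w)<4/\rho=v$, a contradiction. ∎

*Proof of Theorem 3.* We have $N_{\hat F}(z)\to\infty$ as $z\to0$, and $B$ is compact. The minimum defining $\hat Q$ may therefore be taken over a fixed compact annulus. It is attained, $\hat Q$ is continuous, and $\hat\beta$ exists.

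(i) The range of a sum of independent variables is the sum of their ranges, so $w$ has range at most 2. A shift does not move its zeros. Lemma 3 thus gives a zero $z_0$ of $M_w$ with $|z_0|\le\rho$. By (3), $N_F(z_0)=N_G(z_0/\beta)=0$. Therefore $\hat Q(\hat\beta)\le\hat Q(\beta)\le\delta$.

(ii) Let $Z_l$ and $Z_y$ be the zeros of $M_l$ and $M_y$ in the disc $|z|\le\bar\rho$. Both sets are finite and nonempty. Let $\mathcal R_0$ consist of the quotients $z_1/\zeta_1$, with $z_1\in Z_l$ and $\zeta_1\in Z_y$, that belong to $B$. This set contains $\beta$.

The function $|M_l(z)|/\operatorname{dist}(z,Z_l)^m$ is continuous and positive on the disc away from $Z_l$. It has a positive lower limit at each point of $Z_l$, so it is bounded away from zero. The same holds for $M_y$, and the weight $|z|e^{|z|}$ is bounded. Hence there is $c>0$ such that, on the punctured disc,

$$
N_F(z)\ge c\operatorname{dist}(z,Z_l)^m,\qquad N_G(\zeta)\ge c\operatorname{dist}(\zeta,Z_y)^m.
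$$

Take $b\in\hat B(\delta)$ and let $z$ attain $\hat Q(b)$. Then $N_F(z)$ and $N_G(z/b)$ are at most $2\delta$. There are thus $z_1\in Z_l$ and $\zeta_1\in Z_y$ within $(2\delta/c)^{1/m}$ of $z$ and $z/b$, respectively. It follows that

$$
\left|\frac{z_1}{\zeta_1}-b\right|\le\frac{(1+b_1)(2\delta/c)^{1/m}}{\min_{\zeta\in Z_y}|\zeta|}.
$$

The finitely many quotients outside $B$ are at a positive distance from it. For $\delta$ below some $\delta_0>0$, the quotient $z_1/\zeta_1$ therefore belongs to $\mathcal R_0$, which proves the bound. For $\delta\ge\delta_0$, the bound holds after enlarging $C$, since $|b-\beta|\le b_1-b_0$. ∎

## B Symmetric Beliefs

*Proof of Proposition 2.* (i) Take two structures that satisfy the assumptions and generate $(F,G)$, with elasticities $\beta,\tilde\beta$ and input risks $w,\tilde w$.

For all but finitely many zeros $z$ of $M_w$, the match $(z,z/\beta)$ is accidental in neither structure. By (3), $z$ then has the same multiplicity in $M_w$, $M_l$ and $M_{\tilde w}$. Likewise, $z/\beta$ has the same multiplicity in $M_{\beta w}$, $M_y$ and $M_{\tilde\beta\tilde w}$. The same holds with the two structures exchanged. Hence $M_w/M_{\tilde w}$ and $M_{\beta w}/M_{\tilde\beta\tilde w}$ have finitely many zeros and poles.

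Moment generating functions of bounded variables have order at most one. By Hadamard's theorem, each of the two quotients is therefore a rational function times $e^{cz}$ for some constant $c$. The range of a bounded variable $X$ equals

$$
\lim_{t\to\infty}t^{-1}\log\big[M_X(t)M_X(-t)\big],
$$

and such factors do not affect this limit. So $w$ and $\tilde w$ have the same positive range, as do $\beta w$ and $\tilde\beta\tilde w$. This gives $\beta=\tilde\beta$.

(ii) Shifts do not move zeros, so take both centers to be zero. Let $X$ be either $l^*$ or $y^*$. Mixing replaces $M_X$ by $(1-\theta)M_X+\theta$, which vanishes only where $M_X=-\theta/(1-\theta)$.

Consider a line $\mathbb R\zeta$ other than the two axes, so that $\operatorname{Im}\zeta^2\ne0$. The real-analytic function

$$
t\mapsto\operatorname{Im}M_X(t\zeta)=\tfrac12t^2\operatorname{Var}(X)\operatorname{Im}\zeta^2+O(t^3)
$$

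is not identically zero. Thus $M_X$ takes only countably many real values on the line, and only countably many $\theta$ put a zero there.

Choose $\theta_1$ so that the perturbed $M_{l^*}$ has no zero on any such line through a zero of $M_w$. Then choose $\theta_2$ so that the perturbed $M_{y^*}$ has no zero on any such line through a zero of $M_w$ or of the perturbed $M_{l^*}$. Each step excludes countably many values. Every accidental match now lies on the imaginary axis.

By the Riemann-Lebesgue lemma, the two perturbed functions tend to $\theta_1>0$ and $\theta_2>0$ along that axis. Being entire, they have finitely many zeros on it. Each of these zeros can account for at most one accidental match with a given ratio, so Assumption 3′ holds. ∎
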